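# LOCATING A NEAR-LOWEST-QUANTILE BOX FOR ARBITRARY BLACK-BOX FUNCTIONS WITH AN ALMOST OPTIMAL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation studies often seek a range of good inputs rather than a single point. For an arbitrary measurable, possibly noisy, function on the $n$-dimensional unit cube, we seek the axis-parallel box of volume at least $v$ with the lowest quantile, up to a fixed additive tolerance in the quantile level. We give a randomized algorithm that uses $(n+1/v)^{1+o(1)}$ evaluations. For small tolerance and $v\le 1/2$, order $n+1/v$ evaluations are necessary, and any design fixed in advance needs order $n/v$. The lowest quantile itself is estimated, to the same tolerance, with $O(v^{-1-o(1)}\ln^3 n)$ evaluations. Computing time is nearly quadratic in $n$ and quasi-polynomial in $1/v$. Under the randomized exponential time hypothesis, it cannot be polynomial in both.

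## 1 INTRODUCTION

Many users of black-box models want an interval for each input such that the model performs well on much of the resulting box. This task appears as bump hunting in statistics (Friedman and Fisher 1999), scenario discovery in policy analysis (Bryant and Lempert 2010), and the computation of solution spaces in engineering (Zimmermann and von Hoessle 2013).

Linz, Huang, and Zabinsky (2016) approach the task through the nested partition framework of Shi and Ólafsson (2000). Their algorithm ranks regions by estimated quantiles and converges in probability to the lowest-quantile cell of one fixed partition. Two questions remain. How many evaluations does it take to find a region with the highest concentration of good points? And how much more does it cost to compete with all partitions into boxes at once? The second question matters because a fixed partition can cut through the best region.

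To our knowledge, the best existing bound without structural assumptions comes from uniform convergence. Boxes have VC dimension $2n$, so at fixed accuracy $O((n/v)\ln(2/v))$ uniform samples suffice to compare all boxes of volume at least $v$ (Li, Long, and Srinivasan 2001). One must then optimize a box over the sample, a type of problem that is NP-hard (Eckstein et al. 2002), and in practice one uses the greedy peeling of Friedman and Fisher. Screening for a few important inputs is not enough, since a box of volume $1/2$ may trim a width of order $1/n$ from every input.

Zheng et al. (2026) study region identification under smoothness assumptions. Agnostic learning avoids such assumptions, but concerns prediction error rather than a region of prescribed volume (Gopalan, Kalai, and Klivans 2008; Blais, O'Donnell, and Wimmer 2010; Blanc et al. 2022).

In this paper we show that the two costs, $n$ and $1/v$, add rather than multiply. At a small fixed accuracy and for $v\le1/2$, the evaluation complexity is $(n+1/v)^{1+o(1)}$. Selecting from a single partition already takes order $1/v$ evaluations in the worst case. Thus, when $n\le 1/v$, competing with every box costs only a further factor $v^{-o(1)}$. Estimating how good the best box is requires a budget that is only polylogarithmic in $n$.

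The method has three parts. We show that some nearly optimal box has a description, in terms of randomly drawn points, whose length is independent of $n$. We then test all descriptions without decoding them, using strongly dependent sample points. Only the winning description is decoded.

The closest earlier technique is the block-by-block exhaustive sampling of Goldreich, Goldwasser, and Ron (1998) for dense graphs; see also Arora, Karger, and Karpinski (1999) and Aaronson, Impagliazzo, and Moshkovitz (2014). Here, however, the function has no bounded order of interaction, and the relevant widths span many scales. We also borrow smoothing to limit the number of influential inputs (as in Blanc et al. 2022), Lagrangian allocation (Everett 1963), and random thresholds for stability (Impagliazzo et al. 2022). Our dependent samples form a product-form estimator (Kuntz, Crucinio, and Johansen 2022). Related Cartesian query grids appear in a recent preprint on learning DNF formulas (arXiv:2612.45248).

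Section 2 states the algorithm and Section 3 proves its correctness. Section 4 gives upper and lower bounds on the budget, and Section 5 gives the lower bound on computing time.

## 2 BASIC MODEL AND ALGORITHM

Let $S=[0,1]^n$ with $n\ge2$, and let $0<v<1$. A box is a product $B=I_1\times\cdots\times I_n\subseteq S$ of closed intervals, and $|\cdot|$ denotes volume or length. An evaluation at $x$ returns a real number $f(x)$, either deterministic or drawn afresh from a distribution that depends measurably on $x$. For $X$ uniform on $B$, define

$$y(\delta,B)=\min\{y:\Pr(f(X)\le y)\ge\delta\},\qquad y^*(\delta)=\min_{|B|\ge v}y(\delta,B).$$

For a fixed threshold $y$, the concentration of good points in $B$ is the average of $g(x)=\Pr(f(x)\le y)$. We therefore first treat an arbitrary Borel function $g:S\to[0,1]$ whose evaluations are independent, unbiased and $[0,1]$-valued. Let

$$F(B)=\frac1{|B|}\int_B g,\qquad F^*=\max_{|B|\ge v}F(B).$$

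Both extrema are attained, by compactness and the continuity of box averages in the endpoints. Given $0<\varepsilon\le1/2$, we want a number $\hat F$ and a box $\hat B$ such that

$$|\hat F-F^*|\le\varepsilon,\qquad |\hat B|\ge v,\qquad F(\hat B)\ge F^*-\varepsilon. \tag{1}$$

Corollary 1 converts this guarantee back to quantiles.

**Parameters.** Put $k=\lceil\ln(1/v)\rceil$ and choose an integer $1\le h\le k$. Set

$$\eta=\frac{\varepsilon}{60},\quad \rho=\frac\eta k,\quad r=\left\lceil\frac{k^2}\eta\right\rceil,\quad \zeta=\frac\eta r,\quad m=\left\lceil\frac{10r}{\rho\zeta^2}\right\rceil,\quad N=\left\lceil\frac{4m}v\right\rceil,$$

$$\tau=\left\lceil\frac8{\zeta\rho^4}\right\rceil^{-1},\quad \kappa=\frac{\tau\rho}2,\quad \theta=\frac{\kappa}{2\ln(60rN^m/\tau)},\quad \sigma=\frac{\eta\theta}k,\quad Q=\left\lceil\frac2{\sigma v}\right\rceil,\quad \ell=e^{-k/h}.$$

Throughout, $P$ denotes $(k/\varepsilon)^C$ for an absolute constant $C$ that may increase from line to line. Thus $r,m,1/\tau,1/\kappa,1/\theta,1/\sigma\le P$ and $N,Q\le P/v$. We also have $\theta\le\kappa/2$, $2\theta k\le\eta$ and $\theta r^2\le1/30$. The permitted trimming widths are

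$$\mathcal W=\{\theta(1-\rho)^j:0\le j\le\lceil\rho^{-1}\ln n\rceil\}.$$

There are at most $P\ln n$ widths, and the smallest is at most $\theta/n$.

**Effects and gains.** For $z\in S$, form $Y^z$ by independently redrawing each coordinate of $z$, with probability $\rho$, uniformly from $[0,1]$. Let $\tilde g(z)=\mathbb E g(Y^z)$. Writing $z^{i\to u}$ for $z$ with coordinate $i$ set to $u$, define the *effect*

$$\phi_{z,i}(u)=\tilde g(z^{i\to u})-\int_0^1\tilde g(z^{i\to w})\,dw.$$

Each coordinate $i$ has a left and a right *side*. For its left side $s$, the *depth* of a point is $d_s(x)=x_i$ and the *margin* of width $p$ is $M_s(p)=[0,p)$. For its right side they are $1-x_i$ and $(1-p,1]$. Trimming side $s$ by $p$ removes the points with $d_s(x)<p$. The *gain* of this trim at $z$ is

$$A_{z,s}(p)=-\int_{M_s(p)}\phi_{z,i}(u)\,du.$$

Since $|\phi_{z,i}|\le1$, the gain is 1-Lipschitz in $p$. For an $m$-tuple $Z$ of points, let $\phi_{Z,i}$ and $A_{Z,s}$ be the averages over the tuple. Define the *index* and the associated trim by

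$$\pi_{Z,s}(p)=\min_{p'\in\mathcal W\cup\{0\},\ p'<p}\frac{A_{Z,s}(p)-A_{Z,s}(p')}{p-p'},\qquad p_{Z,s}(t)=\max\{p\in\mathcal W:\pi_{Z,s}(p)\ge t\},$$

where the maximum of the empty set is zero.

**Candidates.** The algorithm divides the coordinates into $r$ blocks. It gives each block a batch of $N$ points, called *seeds*, and gives each side $s$ an offset $\xi_s$. It also selects a set $J$ of coordinates. A *rule* for a block is a pair $(Z,\lambda)$, where $Z$ is an $m$-tuple of its seeds and $\lambda\in\{0,\tau,2\tau,\dots,1\}$. A *candidate* consists of two parts.

- The first is a set $H\subseteq J$ of at most $k/\theta$ coordinates, each with an explicit interval whose endpoints are multiples of $1/Q$. The product of the lengths must be at least $v$. Let $R$ be the set of blocks containing an explicit interval shorter than $\ell$. There are fewer than $h$ such blocks.
- The second is a rule for each block outside $R$.

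The candidate's box uses the explicit intervals on $H$. In a block with rule $(Z,\lambda)$, each side $s$ of a coordinate outside $H$ is trimmed by $p_{Z,s}(\lambda+\xi_s)$. All remaining coordinates are unrestricted.

**Pooled Box Search Algorithm**

**STEP 0 Initialize:** Assign each coordinate to a uniformly random block. Draw every seed uniformly from $S$ and every offset uniformly from $[\rho,2\rho]$. All these draws are independent.

**STEP 1 Screen:** Draw $N_0=\lceil 2\ln(30k/\theta)/(\sigma v)\rceil$ further uniform points $z$. For each of them and every $i$, estimate $\phi_{z,i}(z_i)$ within $\sigma/8$. Let $J$ contain the coordinates with some estimate at least $\sigma/4$. Give up if $J$ has more than $16N_0/(\rho\sigma^2)$ elements. Otherwise the number $\mathcal N$ of candidates is at most $e^P$.

**STEP 2 Sample:** Let $K$ be the least odd integer exceeding $8\ln(120\mathcal N)$. Draw $K$ independent *pools*, each of $L=\lceil24k/(\eta^2\ell)\rceil$ independent uniform points. For each pool and each set $R$ of fewer than $h$ blocks, draw and evaluate $T=\lceil8/(\eta^2v)\rceil$ *test points*. A coordinate of a test point is fresh and uniform if its block is in $R$. Otherwise it is copied from a uniformly chosen member of the pool. These choices are independent across coordinates and test points.

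**STEP 3 Estimate Gains:** Let $\underline d_s$ be the least depth $d_s$ among all $KL$ pool points. For each side $s$, each seed $z$ of its block, and each $p\in\mathcal W$ with $p\ge\kappa\underline d_s$, estimate $A_{z,s}(p)$ within $\kappa p$. Set all other gain estimates to zero.

**STEP 4 Rank:** For each candidate, form its box using the estimated gains. For each pool, consider the $T$ test points drawn for the candidate's set $R$. Compute the fraction lying in the box, and the sum of their outputs divided by $T$. Let $\hat V$ and $\hat I$ be the respective medians over the pools. Among candidates with $\hat V\ge(1-4\eta)v$, select one maximizing $\hat I/\hat V$, and report this ratio as $\hat F$. Give up if there is none.

**STEP 5 Decode:** For the selected candidate, estimate every gain $A_{z,s}(p)$ used by its rules within $\kappa p$, now for all widths. Form the resulting box. If its volume is below $v$, enlarge it to volume $v$. Return it as $\hat B$.

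Section 4 supplies the estimators for Steps 1, 3 and 5. The boxes formed in Step 4 may be far from the true candidate boxes, because many gains were never measured. They need only classify the test points nearly correctly.

## 3 FINITE-SAMPLE ANALYSIS

Let $\tilde F(B)$ be the average of $\tilde g$ over $B$. We use three elementary facts.

- **(F1)** If $A\subseteq A'$, the averages of a $[0,1]$-valued function over $A$ and $A'$ differ by at most $1-|A|/|A'|$.
- **(F2)** Suppose boxes $A\subseteq A'$ differ by a total length $t$, and only in coordinates where $A'$ has length at least $1/2$. Then $|A|\ge(1-2t)|A'|$.
- **(F3)** $|\tilde F(B)-F(B)|\le\rho\sum_i(1-|I_i|)\le\rho\ln(1/|B|)$. Indeed, redrawing changes the $i$th marginal by $\rho(1-|I_i|)$ in total variation.

The first lemma bounds the effects independently of the dimension.

**Lemma 1** For every $z$,
$$\sum_i\left(\|\phi_{z,i}\|_2^2+\phi_{z,i}(z_i)^2\right)\le\frac1{4\rho}.$$

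*Proof.* Let $\psi_{z,i}(u)=\mathbb E g((Y^z)^{i\to u})$ and $\bar\psi_{z,i}=\int_0^1\psi_{z,i}$. Then $\phi_{z,i}=(1-\rho)(\psi_{z,i}-\bar\psi_{z,i})$. The coordinates of $Y^z$ are independent, so Bessel's inequality gives
$$\sum_i\operatorname{Var}\psi_{z,i}(Y^z_i)\le\operatorname{Var}g(Y^z)\le1/4.$$
Conditioning on whether coordinate $i$ is redrawn shows that the $i$th variance equals
$$\rho\|\psi_{z,i}-\bar\psi_{z,i}\|_2^2+\rho(1-\rho)(\psi_{z,i}(z_i)-\bar\psi_{z,i})^2.$$
This is at least $\rho(\|\phi_{z,i}\|_2^2+\phi_{z,i}(z_i)^2)$. □

**Lemma 2** The width $p_{Z,s}(t)$ maximizes $A_{Z,s}(p)-tp$ over $\mathcal W\cup\{0\}$. Moreover, with probability at least $29/30$, every rule satisfies

$$\sum_s\left[p_{Z,s}(\lambda+\xi_s-\tau)-p_{Z,s}(\lambda+\xi_s+\tau)\right]\le\zeta. \tag{2}$$

*Proof.* The inequality $\pi_{Z,s}(p)\ge t$ says that $p$ does at least as well as every smaller width in this maximization. The largest maximizer has this property, and no larger width does. This proves the first claim.

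Put $p_s=p_{Z,s}(\rho/2)$. Then $A_{Z,s}(p_s)\ge\rho p_s/2$, so Cauchy–Schwarz gives $\rho^2p_s/4\le\int_{M_s(p_s)}\phi_{Z,i}^2$. The two margins of a coordinate are disjoint. Lemma 1 and convexity therefore give $\sum_sp_s\le\rho^{-3}$.

Condition on the seeds and let $D$ be the sum in (2). Its terms are independent and lie in $[0,\theta]$. Since $p_{Z,s}$ is nonincreasing, integration over $\xi_s$ bounds the mean of the $s$th term by $2\tau p_s/\rho$. Hence $\mathbb ED\le2\tau\rho^{-4}\le\zeta/4$. Using $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbb Ee^{D/\theta}\le e^{\zeta/(2\theta)}$. Thus
$$\Pr(D>\zeta)\le e^{-\zeta/(2\theta)}\le\frac{\tau}{60rN^m}.$$
There are at most $2rN^m/\tau$ rules, so a union bound finishes the proof. □

For a candidate with box $B$, let $B^-\subseteq B\subseteq B^+$ be the boxes obtained by lowering and raising every threshold $\lambda+\xi_s$ by $\tau$. When (2) holds, (F2) and $r\zeta=\eta$ give

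$$|B^-|\ge(1-2\eta)|B^+|. \tag{3}$$

Next we show that gains describe small trims to first order.

**Lemma 3** Let $C$ be a box. Form $C'$ by trimming sides of its unrestricted coordinates by widths $p_s$ with $\sum_sp_s\le c\le1/2$. Then, for $z$ uniform on $C$,
$$\Big|\tilde F(C')-\tilde F(C)-\sum_s\mathbb EA_{z,s}(p_s)\Big|\le2c^2.$$

*Proof.* Let $w=\tilde g(z)-\tilde F(C)$, and let $V$ count the sides with $d_s(z)<p_s$. Each trimmed coordinate is uniform on $[0,1]$ under $C$, so $\sum_s\mathbb EA_{z,s}(p_s)=-\mathbb E[wV]$. Since $\mathbb Ew=0$,
$$\Pr(V=0)\,(\tilde F(C')-\tilde F(C))=-\mathbb E[w1_{V\ge1}].$$
Replacing $1_{V\ge1}$ by $V$ costs at most $\mathbb E\binom V2\le c^2/2$, because any two margin events are independent or disjoint. Replacing $\Pr(V=0)$ by one costs at most $c^2$, by (F1). □

**Lemma 4** Outside an event of probability $4/30$, inequality (2) holds for all rules and the following is true. If the estimates in Step 1 are accurate, that step does not give up, and some candidate satisfies
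$$|B^+|\ge(1-\eta)v,\qquad F(B^+)\ge F^*-28\eta.$$

*Proof.* We simplify an optimal box, show that screening finds its large trims, and then replace its small trims by rules.

*Simplifying the box.* Fix an optimal box $B^*$. By (F3), $\tilde F(B^*)\ge F^*-\eta$. Call a coordinate *heavy* if its interval is shorter than $1-\theta$, and *light* otherwise. The total trim is at most $k$, so at most $k/\theta$ coordinates are heavy.

The total light trim in a block has mean at most $k/r$ and variance at most $\theta k/r$. By Chebyshev's inequality, all these totals are at most $2k/r$, except with probability $\theta r^2\le1/30$. Enlarge the box in four stages, using (F1) and (F2) to bound the loss in $\tilde F$.

1. Round heavy intervals outward to multiples of $1/Q$. Each has length at least $v$, so each grows by a factor at most $1+\sigma$. The loss is at most $\sigma k/\theta=\eta$.
2. Round light trims down to $\mathcal W\cup\{0\}$. This restores a total length at most $\rho k+2\theta\le2\eta$, so the loss is at most $4\eta$.
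3. Delete the light trims in every block containing an interval shorter than $\ell$. This restores at most $2hk/r\le2\eta$, so the loss is at most $4\eta$.
4. While some heavy interval can be replaced by $[0,1]$ at a loss below $\sigma$, replace it and call that coordinate light. The total loss is at most $\eta$.

The resulting box $B_0$ depends only on the block assignment. It satisfies $|B_0|\ge v$ and $\tilde F(B_0)\ge F^*-11\eta$. Let $H$ be its set of heavy coordinates, and let $c_b\le2k/r$ be its total light trim in block $b$. Note that $\sum_bc_b\le k$.

*Screening.* For $i\in H$ and $z$ uniform on $B_0$, the mean of $\phi_{z,i}(z_i)$ is the loss from freeing coordinate $i$. It is therefore at least $\sigma$. Consequently a uniform point of $S$ has $\phi_{z,i}(z_i)\ge\sigma/2$ with probability at least $v\sigma/2$. Except with probability $1/30$, Step 1 draws such a point for every $i\in H$.

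Accurate estimates then give $H\subseteq J$. They also ensure that every member of $J$ has a true effect at least $\sigma/8$ at some screening point. By Lemma 1, $J$ has at most $16N_0/(\rho\sigma^2)$ elements.

*Replacing the light trims.* We construct $B_1,\dots,B_r$, keeping the heavy intervals fixed. If block $b$ contains an interval shorter than $\ell$, put $B_b=B_{b-1}$. Otherwise we replace its light trims by those of a rule, with total at most $c_b$.

Every light coordinate then has total trim at most $2\theta$. Since $t\le-\ln(1-t)\le(1+2\theta)t$ for $0\le t\le2\theta$, all these boxes satisfy
$$|B_b|\ge e^{-2\theta k}|B_0|\ge(1-\eta)v.$$

To choose the rule, let $C$ be $B_{b-1}$ with the light trims of block $b$ deleted. This box is independent of batch $b$. The expected number of that batch's seeds in $C$ is at least $2m$. By Chebyshev's inequality there are at least $m$, except with probability $2/m$. Let $Z$ consist of the first $m$, which are independent and uniform on $C$.

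For $z$ uniform on $C$, put $\Delta^2=\sum_i\|\phi_{Z,i}-\mathbb E\phi_{z,i}\|_2^2$. Lemma 1 gives $\mathbb E\Delta^2\le1/(4\rho m)$, so $\Delta\le\zeta$ except with probability $1/(40r)$. Summed over the blocks, these two exceptions have probability at most $1/30$. When $\Delta\le\zeta$, Cauchy–Schwarz gives

$$\Big|\sum_s\big(A_{Z,s}(p_s)-\mathbb EA_{z,s}(p_s)\big)\Big|\le\zeta\quad\text{whenever }\sum_sp_s\le1/2. \tag{4}$$

Here and below, sums run over the sides of the light coordinates in block $b$.

Choose the least permitted $\lambda$ for which $p_s=p_{Z,s}(\lambda+\xi_s)$ satisfies $\sum_sp_s\le c_b$. It exists because $\lambda=1$ trims nothing. These trims define $B_b$. If (2) holds, either $\lambda=0$ or $\sum_sp_s\ge c_b-\zeta$. Let $p_s^*$ be the trims being replaced. The first claim of Lemma 2 gives
$$\sum_s\big(A_{Z,s}(p_s)-A_{Z,s}(p_s^*)\big)\ge\sum_s(\lambda+\xi_s)(p_s-p_s^*)\ge-\zeta-2\rho c_b.$$
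Applying (4) and Lemma 3 to both sets of trims yields
$$\tilde F(B_b)\ge\tilde F(B_{b-1})-3\zeta-2\rho c_b-4c_b^2.$$

These losses sum to at most $3\eta+2\eta+8k^2/r\le13\eta$. Thus $B_r$ is a candidate's box with $\tilde F(B_r)\ge F^*-24\eta$. Passing to $B^+$ costs at most $2\eta$ by (3), and passing from $\tilde F$ to $F$ costs at most $2\eta$ by (F3). Including Lemma 2, we have excluded four events, each of probability at most $1/30$. □

It remains to show that the dependent test points are reliable.

**Lemma 5** Fix a set $R$ of blocks and a box $B$ whose intervals outside these blocks have length at least $\ell$. Let $w$ be $1_B$ or $g1_B$. Let $\hat w$ be its observed average over the $T$ test points for $R$ from one random pool. Then
$$\Pr\Big(\Big|\hat w-\int_S w\Big|>\eta\max(v,|B|)\Big)\le\frac14.$$

*Proof.* Put $\mu=\max(v,|B|)$. Each test point is marginally uniform, so $\hat w$ is unbiased. Its conditional variance given the pool has mean at most $|B|/T\le\eta^2\mu^2/8$.

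Let $\bar w$ be $w$ integrated over the coordinates in $R$. Let $X$ be uniform on the remaining coordinates. Form $X'$ by independently keeping each coordinate of $X$ with probability $a$ and redrawing it otherwise. The orthogonal ANOVA decomposition $\bar w=\sum_U\bar w_U$ (Efron and Stein 1981) gives
$$\Psi(a):=\mathbb E[\bar w(X)\bar w(X')]=\sum_Ua^{\#U}\|\bar w_U\|_2^2.$$

Two test points copy a given coordinate from the same pool member with probability $1/L$, independently across coordinates. Hence $\operatorname{Var}\mathbb E[\hat w\mid\text{pool}]=\Psi(1/L)-\Psi(0)$. For $a=\ell/k\ge1/L$, the expansion bounds this by $\Psi(a)/(aL)$. Since $0\le w\le1_B$,
$$\Psi(a)\le|B|^2\prod_{i\text{ outside }R}\Big(1+a\,\frac{1-|I_i|}{|I_i|}\Big)\le|B|^{2-1/k}\le e\mu^2.$$
This second contribution to the variance is thus at most $\eta^2\mu^2/8$. Chebyshev's inequality completes the proof. □

**Theorem 1** Let $\mathcal E$ be the event that all estimates made in Steps 1, 3 and 5 have the stated accuracy. Then (1) holds with probability at least $\Pr(\mathcal E)-1/6$.

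*Proof.* Condition on Steps 0 and 1. The boxes $B^\pm$ of all candidates are now fixed, and the pools are independent of them. By Lemma 5 and Hoeffding's inequality, a median over the pools violates the bound of Lemma 5 with probability at most $e^{-K/8}$. Except with probability $4\mathcal Ne^{-K/8}\le1/30$, that bound holds for the medians of $1_{B^\pm}$ and $g1_{B^\pm}$ for every candidate. Assume this, the conclusions of Lemma 4, and $\mathcal E$.

Consider a side $s$ and a width $p\ge\underline d_s$. Every gain at a width $p'\le p$ is estimated within $\kappa p$. For a measured gain this follows from $\mathcal E$, and an unmeasured gain has absolute value at most $p'<\kappa\underline d_s$. Each denominator in the index is at least $\rho p$. So the index at $p$ is estimated within $2\kappa/\rho=\tau$.

A rule removes a test point $x$ at side $s$ exactly when some width $p>d_s(x)$ has index at least $\lambda+\xi_s$. Rules act only outside $R$, where $d_s(x)\ge\underline d_s$. Therefore Step 4 counts every test point in $B^-$ and none outside $B^+$. Outputs are nonnegative and medians are monotone. With $\mu=\max(v,|B^+|)$, inequality (3) now gives
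$$\big|\hat V-|B^+|\big|\le3\eta\mu,\qquad \Big|\hat I-\int_{B^+}g\Big|\le3\eta\mu.$$

The candidate of Lemma 4 thus passes the volume test. Every candidate that passes has $|B^+|\ge(1-7\eta)v$ and $\hat V\ge(1-4\eta)\mu$, so
$$|\hat I/\hat V-F(B^+)|\le\frac{6\eta}{1-4\eta}\le7\eta.$$
Enlarging $B^+$ to volume $v$, if necessary, shows that $F(B^+)\le F^*+7\eta$. Hence $F^*-35\eta\le\hat F\le F^*+14\eta$, and the selected candidate has $F(B^+)\ge F^*-42\eta$.

In Step 5 every index is accurate within $\tau$, so the decoded box lies between $B^-$ and $B^+$. Its volume is at least $(1-9\eta)v$ and its average is at least $F^*-44\eta$. After enlargement, $F(\hat B)\ge F^*-53\eta\ge F^*-\varepsilon$. □

## 4 OPTIMAL BUDGETING

Measuring each gain in Step 3 separately would cost at least order $n/v$ evaluations. Instead, we measure all required margins of a given width together. The sampling distribution visits these margins often, yet it barely changes the relevant means, because the margins were selected at random.

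**Theorem 2** For every Borel $g:S\to[0,1]$ and every integer $1\le h\le k$, the algorithm can be implemented so that (1) holds with probability at least $2/3$. It produces $\hat F$ after at most
$$P^h\,v^{-1-1/h}\ln^3n$$
evaluations, and $\hat B$ after at most $Pn\ln^2n$ more. It uses at most $(n\ln n)^2e^P$ arithmetic operations, comparisons and uniform random draws. Here $P=(k/\varepsilon)^C$ for an absolute constant $C$.

For fixed $\varepsilon$, take $h=\lceil\sqrt k\rceil$. The first bound becomes $v^{-1}\exp(O(\sqrt k\ln 2k))\ln^3n$, and the total budget is $(n+1/v)^{1+o(1)}$.

*Proof.* At most $E=4n(N+N_0)\,\#\mathcal W$ estimates are required. Put $\beta=1/(30E)$, so $\ln(1/\beta)\le P\ln n$. We make each estimate fail with probability at most $3\beta$. Then $\Pr(\mathcal E)\ge9/10$, and Theorem 1 gives the success probability.

*Step 1.* Evaluate independent copies of $Y^z$. Let $G$ be an output and let $\chi_i$ indicate that coordinate $i$ was redrawn. In the notation of Lemma 1,
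$$\mathbb E[G\chi_i/\rho]=\bar\psi_{z,i},\qquad \mathbb E[G(1-\chi_i/\rho)]=\phi_{z,i}(z_i).$$
The same evaluations serve every $i$. By Hoeffding's inequality, $P\ln n$ evaluations per point give the accuracy required in Step 1. The same number per seed estimates every $\bar\psi_{z,i}$ within $\kappa/3$, each with failure probability at most $\beta$. The total is at most $Pv^{-1}\ln n$.

*Step 2.* This step uses at most $(r+1)^{h-1}KT\le P^h/v$ evaluations.

*Step 3.* Fix a seed $z$ and a width $p$. We treat left sides, writing $\underline d_i$ for their least depths. Right sides are symmetric. If $\alpha_i$ is the average of $\psi_{z,i}$ on $[0,p)$, then
$$A_{z,s}(p)=(1-\rho)\,p\,(\bar\psi_{z,i}-\alpha_i).$$
It suffices to estimate $\alpha_i$ within $2\kappa/3$ whenever $\underline d_i\le p/\kappa$. Put
$$M=\lceil2KL/\kappa+5\kappa^{-2}\ln(2/\beta)\rceil\le Pv^{-1/h}\ln n.$$

Conditionally on Steps 0 and 1, the variables $(1-\underline d_i)^{KL}$ are independent and uniform. Applying the quantile function of the Binomial$(M,p)$ distribution to them gives independent binomial counts $n_i$. If $\underline d_i\le p/\kappa$, then, since $p/\kappa\le1/2$,
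$$(1-\underline d_i)^{KL}\ge e^{-2KLp/\kappa}>(1-p)^M.$$
So $n_i\ge1$ for every required coordinate.

Now modify $Y^z$. When coordinate $j$ is redrawn, draw it uniformly from $[0,p)$ with probability $n_j/M$, and uniformly from $[p,1]$ otherwise. Let $\alpha_i'$ be the mean of $g$ when coordinate $i$ is uniform on $[0,p)$ and the others follow this modified distribution.

We first compare $\alpha_i'$ with $\alpha_i$. Represent the counts as the column sums of an $M\times n$ array of independent Bernoulli$(p)$ variables, with rows $\omega^1,\dots,\omega^M$. For a binary vector $\omega$, define $\Gamma(\omega)\in[0,1]$ like $\alpha_i'$, with $\omega_j$ in place of $n_j/M$. Then $\mathbb E\Gamma(\omega^1)=\alpha_i$. Given the counts, the entries of any one row are independent with means $n_j/M$. Therefore
$$\alpha_i'=\mathbb E\Big[\frac1M\sum_{l=1}^M\Gamma(\omega^l)\ \Big|\ n_1,\dots,n_n\Big].$$
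Jensen's inequality and the moment generating function bound of Hoeffding (1963) give
$$\Pr(|\alpha_i'-\alpha_i|>\kappa/3)\le2e^{-2M\kappa^2/9}\le\beta.$$

To estimate $\alpha_i'$, evaluate independent modified points. Let $\chi_i'$ indicate that coordinate $i$ was redrawn into $[0,p)$. Given the counts, and if $n_i\ge1$, the variable $G\chi_i'M/(\rho n_i)$ has mean $\alpha_i'\le1$ and lies in $[0,M/\rho]$. Its variance is thus at most $M/\rho$. By Bernstein's inequality, $O(M\rho^{-1}\kappa^{-2}\ln(1/\beta))$ evaluations give accuracy $\kappa/3$ with failure probability at most $\beta$.

Again the same evaluations serve every $i$. Summing over the $rN$ seeds, the widths and the two orientations gives at most $Pv^{-1-1/h}\ln^3n$ evaluations.

*Step 5.* At most $2nm\,\#\mathcal W$ gains are needed. Estimating each $\alpha_i$ by direct sampling takes $O(\kappa^{-2}\ln(1/\beta))$ evaluations, for a total of at most $Pn\ln^2n$.

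*Operations.* Forming a point and updating all its estimators takes $O(n)$ operations. The binomial counts, the indices and the ranking take at most $ne^P\ln^3n$ operations. The stated bound follows. □

The failure probability can be reduced to any $\alpha>0$ with $O(\ln(1/\alpha))$ repetitions. For $\hat F$, take the median. For $\hat B$, run with accuracy $\varepsilon/2$ and compare the returned boxes by direct sampling.

**Corollary 1** Let $0<\varepsilon<\delta<1$ with $\varepsilon\le1/2$. Within the bounds of Theorem 2, with a larger $C$, one can find a number $\hat y$ and a box $\hat B$ of volume at least $v$ such that, with probability at least $2/3$,
$$y^*(\delta-\varepsilon)\le y(\delta-\varepsilon,\hat B)\le\hat y\le y^*(\delta).$$
The number $\hat y$ requires only the first of the two evaluation budgets. Outputs of $f$ are used only through comparisons.

*Proof.* Put $\varepsilon'=\varepsilon/4$ and let $B^*$ attain $y^*(\delta)$. Evaluate $\lceil3/(v\varepsilon')\rceil$ uniform points. With probability at least $0.95$, some output $y_0$ lies in $[y(\delta-\varepsilon',B^*),\,y(\delta,B^*)]$.

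Say that a threshold $y$ *passes* if $\hat F\ge\delta-2\varepsilon'$, where $\hat F$ is computed with accuracy $\varepsilon'$ from the outputs $1_{f(x)\le y}$. Run binary search on the sorted sample values. This takes $O(\ln(1/(v\varepsilon)))$ tests, and repetition makes all of them accurate with probability at least $0.9$.

Every accurate test at a threshold $y\ge y_0$ passes. The search therefore ends at a passing value $\hat y$ that is either the smallest sample value or has a failing predecessor. In both cases $\hat y\le y_0\le y^*(\delta)$. At $\hat y$ we have $F^*\ge\delta-3\varepsilon'$. Theorem 2, repeated to confidence $0.9$, then returns a box of concentration at least $\delta-\varepsilon$. □

The next theorem shows that these budgets are almost optimal, and that adaptive sampling is essential.

**Theorem 3** Let $v\le1/2$ and $\varepsilon\le1/16$. There is an absolute constant $c>0$ such that success probability $2/3$ requires the following worst-case budgets, even for noise-free indicator functions $g$:

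(a) $c/v$ evaluations to produce $\hat F$;

(b) $c(n+1/v)$ evaluations to produce $\hat B$;

(c) $cn/v$ evaluations to produce $\hat B$, if all points are chosen before any output is seen.

*Proof.* Let $q$ be the budget. We choose $g$ at random and condition on the algorithm's own randomness.

First cut $S$ along $x_1$ into $D=\lfloor1/v\rfloor\ge2$ equal slabs, and let $g$ indicate a random slab. The run differs from the run on $g\equiv0$ with probability at most $q/D$. Distinguishing $F^*=1$ from $F^*=0$ thus requires $q\ge D/3$, proving (a). The box returned after all-zero outputs is correct for at most one slab. So producing $\hat B$ requires $(q+1)/D\ge2/3$, and hence $q\ge D/6$. This also proves (b) and (c) for $n<16$.

For $n\ge16$, use $D'=\lfloor1/(2v)\rfloor$ slabs, and define $p$ by $(1-p)^{n-1}=vD'\le1/2$. For a word $u\in\{\text{left},\text{right}\}^{n-1}$, form $B_{j,u}$ from slab $j$ by trimming the indicated side of each other coordinate by $p$. This box has volume $v$.

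Greedy selection and Hoeffding's inequality give at least $e^{(n-1)/8}$ words at pairwise Hamming distance at least $(n-1)/4$. Since $\max(0,1-2p)\le(1-p)^2$, two such words satisfy
$$|B_{j,u}\cap B_{j,u'}|\le v(1-p)^{(n-1)/4}\le2^{-1/4}v<7v/8.$$
A box that was correct for both indicators would force this intersection to have volume at least $(1-2\varepsilon)v\ge7v/8$. So, given $j$, each output is correct for at most one word.

Let $g$ indicate $B_{j,u}$ for a random slab and a random selected word. There are at most $2^q$ possible outputs, so the success probability is at most $2^qe^{-(n-1)/8}$. With the first family, this proves (b).

For a design fixed in advance, slab $j$ contains at most $4q/D'$ points with probability at least $3/4$, and all other points return zero. The success probability is then at most $1/4+2^{4q/D'}e^{-(n-1)/8}$, which proves (c). □

The same lower bounds apply to Corollary 1 for every $\delta$ when $\varepsilon\le\delta/16$. To see this, let $f(x)$ be zero with probability $\delta g(x)$ and one otherwise.

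## 5 COMPUTATIONAL LIMITS

For fixed accuracy, the computing time in Theorem 2 is quasi-polynomial in $1/v$. We show that it cannot be made polynomial under a standard assumption. The randomized exponential time hypothesis says that no bounded-error algorithm decides 3-SAT with $t$ clauses in time $2^{o(t)}$ (see Impagliazzo, Paturi, and Zane 2001). Our reduction uses the birthday effect, as does that of Aaronson, Impagliazzo, and Moshkovitz (2014).

**Theorem 4** Assume this hypothesis, and let $\varepsilon=1/3$ and $0<\alpha<1$. No algorithm using $n^{O(1)}\exp(O(k^{2-\alpha}))$ bit operations produces either $\hat F$ or $\hat B$ as in (1) with probability $2/3$ on all instances. This holds even for monotone indicators $g$ computable in polynomial time.

*Proof.* Dinur (2007) gives a constant $0<\gamma\le1/3$ and a polynomial-time map from 3-CNF formulas with $t$ clauses to ones with $t(\ln t)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $3\gamma$ of the new clauses.

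Form a graph on the $n$ literal occurrences of the new formula, three per clause. Join two occurrences if they share a clause or are contradictory. Its largest independent set has one vertex for each clause satisfied by a best assignment. So its minimum vertex cover has size $2n/3$ in the satisfiable case, and at least $(2/3+\gamma)n$ otherwise.

Take a large constant $a$. For large $n$, put $p=a/\lfloor\sqrt n\rfloor$ and $v=(1-p)^{2n/3}$, so that $k=O(\sqrt n)$. Let $g(x)=1$ exactly when no edge $ij$ has both $x_i<p$ and $x_j<p$. In the satisfiable case, trimming the left sides of a minimum cover by $p$ gives $F^*=1$.

In the other case, take any box $B$ with $|B|\ge v$. Let $q_i$ be the fraction of $I_i$ lying in $[0,p)$, so $|I_i|(1-q_i)\le1-p$. If $q_i\le\gamma p/2$, then
$$|I_i|\le\frac{1-p}{1-\gamma p/2}\le(1-p)^{1-\gamma/2}.$$
There are thus at most $(2n/3)/(1-\gamma/2)\le(2/3+\gamma/2)n$ such vertices.

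The graph on the remaining vertices has no cover smaller than $\gamma n/2$, so it has a matching with at least $\gamma n/4$ edges. A uniform point of $B$ violates these edges independently, each with probability at least $(\gamma p/2)^2$. Hence $F(B)\le\exp(-\gamma^3a^2/16)\le1/10$ for suitable $a$.

Either $\hat F$, or a constant number of samples from $\hat B$, distinguishes the two cases. The total time would be $\exp(O(n^{1-\alpha/2}))=2^{o(t)}$, contradicting the hypothesis. □

## 6 DISCUSSION

At a small fixed accuracy and for $v\le1/2$, finding a box with nearly the highest concentration of good points takes $(n+1/v)^{1+o(1)}$ evaluations. No continuity, convexity or sparsity is assumed. The term $1/v$ pays for encountering the region, and the term $n$ pays for writing down its intervals. An analyst who only wants to know whether a good box exists can avoid the second cost. The results extend to independent inputs with known continuous distributions, through the probability integral transform.

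The algorithm also learns boxes under arbitrary label noise. For binary labels with mean $g$, the classification error of $B$ under the uniform distribution is $\int_S g-|B|(2F(B)-1)$. Run the algorithm for $v=\varepsilon,2\varepsilon,\dots$ below one, and compare the outputs and the empty box on a fresh sample. This gives a box within $O(\varepsilon)$ of the least error, using chosen evaluation points and $(n\ln n)^2\exp(\varepsilon^{-O(1)})$ operations.

These are complexity results. The exponent in $P$ is large, and we have not tested the algorithm numerically. The guarantee concerns the quantile of a region and does not place the global minimizer inside it.

Two gaps remain open. One is whether the factor $v^{-o(1)}$, which comes from very short intervals, can be replaced by a polylogarithmic factor. The other is the best power of $\ln(1/v)$ in the exponent of the computing time, which is at least two under the hypothesis of Theorem 4.
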